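# When Moreau smoothing cannot accelerate the stochastic subgradient method under interpolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much exact proximal steps can accelerate stochastic subgradient descent (SSGD) on nonsmooth interpolating problems with weakly convex sample losses. The objective is a $\mu$-strongly convex average of $n\ge7$ losses. Each is $\rho$-weakly convex and is a 1-smooth loss of an $L$-Lipschitz model. Let $\kappa=L^2/\mu$, and assume $C\mu\le\rho\le L^2$ for an absolute constant $C$. For randomized methods with bounded queries and arbitrary proximal step sizes, the dimension-free complexity of reaching accuracy $\epsilon\le\mu R^2/4$ from distance $R$ is

$$\Theta\Big(\min\big\{\kappa,\ \sqrt{n\kappa}\,(\rho/\mu)^{1/4}\big\}\log\frac{\mu R^2}{\epsilon}\Big).$$

For $\rho=L^2$, the linear rate of SSGD is therefore optimal exactly when $\kappa=\mathcal O(n^2)$. With convex samples it can already be improved once $\kappa\gg n$. We obtain the corresponding tight bound for convex objectives.

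## 1 INTRODUCTION

Fang, Fan & Friedlander (2021) showed that interpolation removes the gap between smooth and nonsmooth problems for the plain stochastic method. For a smooth loss of a Lipschitz model, SSGD needs $\mathcal O(1/\epsilon)$ steps on convex objectives and $\mathcal O(\kappa\log(1/\epsilon))$ steps on strongly convex ones. They proved the first rate optimal for subgradient methods, and proposed smoothing by Moreau envelopes as a possible route to acceleration.

Their theorems require only the *average* of the losses to be convex. This makes no difference to SSGD, but it matters for smoothing, because the average of the smoothed losses need not be convex. We quantify the effect for samples that are $\rho$-weakly convex with $\rho\le L^2$. Every $L^2$-smooth function satisfies this condition with $\rho=L^2$. Table 1 compares the resulting rates.

| sample losses | smooth, gradient oracle | nonsmooth, proximal oracle (this paper) |
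|---|---|---|
| convex | $\mathcal O(n+\sqrt{n\kappa})$ | $\mathcal O(\min\{\kappa,\sqrt{n\kappa}\})$ |
| $L^2$-weakly convex | $\mathcal O(n+n^{3/4}\sqrt\kappa)$ | $\Theta(\min\{\kappa,\sqrt n\,\kappa^{3/4}\})$ |

Table 1: The factor multiplying $\log(1/\epsilon)$ for strongly convex interpolating problems, with $n\ge7$ and $\kappa\ge C$. For SSGD it is $\kappa$. The smooth rates are those of Allen-Zhu (2017; 2018).

Under the assumptions stated in the abstract, our contributions are:

- A lower bound that is tight in all parameters, including the number of samples and the factor $\log(1/\epsilon)$. It applies to randomized methods without a span assumption. It allows globally solved proximal subproblems of any step size, even when they are nonconvex. In particular, smoothing the sample losses cannot improve the worst-case linear rate of SSGD when $\rho=L^2$ and $C\le\kappa\le n^2$.

- A method that attains the bound, with no additional logarithms, whenever SSGD does not. For convex objectives with $\rho=L^2$ and $L^2R^2/\epsilon\ge4C$, the optimal complexity is $\Theta(\min\{L^2R^2/\epsilon,\ \sqrt n\,(L^2R^2/\epsilon)^{3/4}\})$.

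## 2 RELATED WORK

### 2.1 PROXIMAL ORACLES FOR FINITE SUMS

The closest work is that of Woodworth & Srebro (2016). For *convex* components, they showed that smoothing (Nesterov, 2005) combined with accelerated variance reduction is optimal up to logarithms. Our construction borrows their dead zones, and the chains of differences split among components that they adapted from Arjevani & Shamir (2015). It also uses a maximum of shifted pieces, as in Guzmán & Nemirovski (2015).

Woodworth & Srebro obtain the dependence on $n$ from a direct sum of independent small problems. By our upper bound, such a sum can give at most $\sqrt{n\kappa}\,(1+\rho/(n\mu))^{1/4}$ here, which falls short by a factor of up to $n^{1/4}$. Our samples are instead coupled through one shared nonconvex term.

Convex sums of *smooth* nonconvex components were studied by Allen-Zhu (2018), Zhou & Gu (2019) and Han et al. (2021). At fixed $n$, their complexity grows as $\sqrt\kappa$. A different line of work seeks stationary points of weakly convex objectives (Davis & Drusvyatskiy, 2019; Böhm & Wright, 2021; Li & Pan, 2026).

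### 2.2 ACCELERATION UNDER INTERPOLATION

Vaswani et al. (2019) and Woodworth & Srebro (2021) accelerated stochastic methods for smooth interpolating problems. Chadha et al. (2022) studied model-based methods for convex samples. Our upper bound combines three known tools: accelerated stochastic approximation (Lan, 2012), gradually reduced smoothing (Allen-Zhu & Hazan, 2016), and multilevel debiasing (Blanchet & Glynn, 2015). The application of debiasing to Moreau envelopes is due to Asi et al. (2021).

## 3 PROBLEM SETTING

The problem is

$$\underset{w\in\mathbb R^d}{\text{minimize}}\quad f(w):=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i=\ell\circ h_i. \tag{3.1}$$

As in Fang et al. (2021), the loss $\ell\ge0$ is convex and 1-smooth with $\ell(0)=0$, and each $h_i$ is $L$-Lipschitz. Since $(\ell')^2\le2\ell$, each $\sqrt{2f_i}$ is $L$-Lipschitz. Conversely, every nonnegative $f_i$ with this property has the form (3.1) with the squared loss. We assume throughout that

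- $f$ is convex, and $f(w^*)=0$ for some $w^*$ with $\|w^*\|\le R$;
- each $f_i$ is $\rho$-weakly convex, that is, $f_i+\frac\rho2\|\cdot\|^2$ is convex.

A query is a triple $(i,w,\lambda)$ with $\lambda>0$ arbitrary. The oracle returns the values and Clarke subdifferentials of $h_i$ and $f_i$ at $w$. It also returns the optimal value and all global minimizers of

$$\min_v\ f_i(v)+\frac1{2\lambda}\|v-w\|^2. \tag{3.2}$$

Algorithms may be adaptive and randomized. Their query points and output must lie in a ball whose radius is arbitrary but independent of $d$. The *complexity* is the least number of queries that guarantees $f(\hat w)\le\epsilon$ with probability at least $1/2$ in every dimension. We write

$$\mathcal T(\sigma):=\min\Big\{\frac{L^2}\sigma,\ \sqrt{\frac{nL^2}\sigma}\Big(\frac\rho\sigma\Big)^{1/4}\Big\}.$$

All implied constants are absolute.

## 4 MAIN RESULTS

### 4.1 RELATIVE ACCURACY FOR THE MOREAU ENVELOPE

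We smooth the average rather than the samples. Let

$$F(w):=\min_v\ f(v)+\rho\|v-w\|^2,$$

with minimizer $p(w)$. The function $F$ is convex, nonnegative and $2\rho$-smooth. It satisfies $F(w^*)=0$ and $\nabla F(w)=2\rho(w-p(w))$.

---

**Proposition 4.1** (Envelope estimates). *Let $0<\rho\le L^2$ and $0<\delta\le1$. For any $w$, each of the following can be computed with $\mathcal O(n+\sqrt{nL^2/(\rho\delta)})$ expected queries:*

*(a) a point $q$ with $\mathbb E[f(q)+\rho\|q-w\|^2]\le(1+\delta)F(w)$;*

*(b) a vector $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le100\rho\delta F(w)$.*

---

*Proof.* Part (a) is proved in Appendix A. For (b), let $q_j$ be the output of (a) at accuracy $4^{-j}\delta$, and put $\eta^2=\delta F(w)/\rho$. Strong convexity gives $\mathbb E\|q_j-p(w)\|^2\le4^{-j}\eta^2$.

Draw $J\ge1$ independently with probabilities $\pi_j=2\cdot3^{-j}$, and set $\hat p=q_0+(q_J-q_{J-1})/\pi_J$. The expectation telescopes to $p(w)$. The correction term has second moment at most $\sum_j9\cdot4^{-j}\eta^2/\pi_j=13.5\eta^2$, so $\mathbb E\|\hat p-p(w)\|^2\le25\eta^2$. Take $g=2\rho(w-\hat p)$. The cost bound holds because $\sum_j2^j\pi_j=4$. $\square$

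### 4.2 CONVERGENCE RATE OF THE ACCELERATED METHOD

---

**Algorithm 1** Accelerated descent on the envelope, with $\alpha_t=t/(8\rho)$ and $A_t=\sum_{j\le t}\alpha_j$.

1. Set $w_0=v_0$ to the starting point, and set $\delta=1/(50S)$.
2. For $t=1,\dots,S$:
   - set $\bar w_t=(A_{t-1}w_{t-1}+\alpha_tv_{t-1})/A_t$;
   - obtain $g_t$ from Proposition 4.1(b) at $\bar w_t$;
   - set $v_t=v_{t-1}-\alpha_tg_t$ and $w_t=\bar w_t-(\alpha_t^2/A_t)g_t$.
3. Return the point given by Proposition 4.1(a) at $w_S$.

---

**Theorem 4.2** (Upper bound). *Let $0<\sigma\le\rho\le L^2$. From any $w_0$, a point $\hat w$ with $\mathbb Ef(\hat w)\le\sigma\|w_0-w^*\|^2$ can be found with $\mathcal O(\mathcal T(\sigma))$ expected queries.*

---

*Proof.* If $\mathcal T(\sigma)=L^2/\sigma$, use the average of the SSGD iterates. The proof of Fang et al. (2021, Theorem 4.3 and Corollary 4.4) bounds its expected value after $T$ steps by $2L^2\|w_0-w^*\|^2/T$.

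Otherwise use Algorithm 1. Let $\mathcal E_t=A_tF(w_t)+\frac12\|v_t-w^*\|^2$. By convexity,

$$A_tF(\bar w_t)\le A_{t-1}F(w_{t-1})+\alpha_t\langle\nabla F(\bar w_t),v_{t-1}-w^*\rangle. \tag{4.1}$$

We have $\alpha_t^2\le A_t/(4\rho)$ and $\|\nabla F\|^2\le4\rho F$. The last term of (4.1) is thus at most $\frac12A_tF(\bar w_t)+\frac12\|v_{t-1}-w^*\|^2$, which gives $A_tF(\bar w_t)\le2\mathcal E_{t-1}$. Conditionally on the past,

$$\begin{aligned}\mathbb E\mathcal E_t&\overset{(i)}\le\mathcal E_{t-1}-\alpha_t^2\|\nabla F(\bar w_t)\|^2+\tfrac34\alpha_t^2\,\mathbb E\|g_t\|^2\\&\overset{(ii)}\le\mathcal E_{t-1}+25\delta A_tF(\bar w_t)\le(1+1/S)\mathcal E_{t-1}.\end{aligned}$$

Step (i) uses smoothness and (4.1), and step (ii) uses Proposition 4.1(b). Hence $\mathbb E\mathcal E_S\le e\,\mathcal E_0$, and

$$\mathbb Ef(\hat w)\le2\,\mathbb EF(w_S)\le44\rho\|w_0-w^*\|^2/S^2.$$

Take $S=\lceil\sqrt{44\rho/\sigma}\rceil$. The cost is $\mathcal O(n\sqrt{\rho/\sigma}+\mathcal T(\sigma))$, and in the present case $n\sqrt{\rho/\sigma}=\mathcal T(\sigma)^2\sigma/L^2\le\mathcal T(\sigma)$. $\square$

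---

**Corollary 4.3** (Complexity). *If $\epsilon/R^2\le\rho\le L^2$, the complexity is $\mathcal O(\mathcal T(\epsilon/R^2))$. For $\mu$-strongly convex objectives with $\mu\le\rho\le L^2$ and $\epsilon\le\mu R^2/4$, it is $\mathcal O(\mathcal T(\mu)\log(\mu R^2/\epsilon))$.*

---

*Proof.* For the first claim take $\sigma=\epsilon/(4R^2)$. For the second, restart with $\sigma=\mu/4$. Each run halves the expected squared distance to $w^*$, so $\mathcal O(\log(\mu R^2/\epsilon))$ runs give $\mathbb Ef\le\epsilon/4$. Abort at four times the expected cost bound, and apply Markov's inequality twice.

All points are linear combinations of earlier points and answers. A minimizer of (3.2) is within $\|w-w^*\|$ of $w$, and subgradients have norm at most $L^2\|w-w^*\|$. The queries are therefore bounded independently of $d$. $\square$

### 4.3 LOWER BOUNDS

Could a different smoothing scheme, longer proximal steps, or adaptive sampling improve on Corollary 4.3? The next theorem rules out all three.

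---

**Theorem 4.4** (Lower bound for the linear rate). *There are absolute constants $c,C>0$ with the following property. Let $n\ge7$, $C\mu\le\rho\le L^2$ and $0<\epsilon\le\mu R^2/4$, and fix a radius for the queries. For all sufficiently large $d$, there is a distribution over $\mu$-strongly convex problems of Section 3 on which every algorithm making at most*

$$c\,\mathcal T(\mu)\log(\mu R^2/\epsilon)$$

*queries has $f(\hat w)\ge2\epsilon$ with probability at least $0.9$.*

---

Taking $\mu=4\epsilon/R^2$ and using Corollary 4.3 gives the convex case.

---

**Corollary 4.5** (Convex objectives). *If $n\ge7$ and $4C\epsilon/R^2\le\rho\le L^2$, the complexity is $\Theta(\mathcal T(\epsilon/R^2))$.*

---

The hard problem has $K$ blocks, each with $m$ parallel lanes of length $b$. A term shared by the samples rewards progress through the blocks, but a concave bend makes it flat in all undiscovered directions. Convex penalties, owned by the samples of each lane, restore convexity of the sum. A query advances only one lane, and more than half the lanes must be finished before the next block appears. Two extra variables make long proximal steps useless.

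**Parameters.** Fix integers $N\ge24$, $m,K\ge1$ and $b\in\{3,6,\dots\}$. Set

$$\gamma=\frac1N,\quad\zeta=\frac\gamma{10^4b},\quad\mu_0=\frac\gamma{10^4},\quad G=b\sqrt m,\quad M=10^{12},\quad a_k=(1-8\gamma)^{k-1}.$$

**Variables.** The variables are $z\in\mathbb R^2$ and a vector $x$. Block $k\in[K]$ of $x$ has a *head* $u_k$ and coordinates $x_{k,l,j}$ for $l\in[m]$, $j\in[b]$. Write $x_{k,l,0}=u_k$, and call $s_{k,l}=x_{k,l,b}$ the *tail* of lane $l$. The vector $x$ also has any number of spare coordinates $x_\perp$. We use the Euclidean structure

$$|x|_k^2=u_k^2+\frac1m\sum_l\Big(s_{k,l}^2+\frac1b\sum_{j=1}^{b-1}x_{k,l,j}^2\Big),\qquad\|x\|^2=\sum_ka_k|x|_k^2+\|x_\perp\|^2.$$

Let $x^*$ have all block coordinates equal to 64 and $x^*_\perp=0$. Let $x^*_{\ge k}$ be its restriction to blocks $k,\dots,K$.

Let $\mathcal C_k$ be the closed convex set of vectors that lie within $\zeta$, in every coordinate of blocks $k,\dots,K$, of a *witness* $v$ satisfying

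$$v_{k',l,0}\ge v_{k',l,1}\ge\dots\ge v_{k',l,b}\ge v_{k'+1,l,0}\qquad(k'\ge k,\ l\in[m]),$$

where $v_{K+1,l,0}=0$. Put $\nu_k(x)=G\,\mathrm{dist}(x,\mathcal C_k)/\sqrt{a_k}$.

**The shared term.** Define the concave function

$$\beta(u,s)=u-\frac{32}3\int_{1/8}^{1/4}(s-tu)_+\,dt.$$

Let $P_k$ be the maximum of the entries

$$P_k^{(1)}=2000\nu_k-u_k,\qquad P_k^{(2,l)}=\tfrac14\big(\tfrac{15}{16}u_k-s_{k,l}\big)-\gamma\quad(l\in[m]),\qquad P_k^{(3)}=\frac1m\sum_l\beta(u_k,s_{k,l})-\gamma.$$

Let $\varphi(t)=t_+^2$ for $t\le\frac12$ and $\varphi(t)=t-\frac14$ otherwise. With $\Lambda_k(x)=\mu_0\langle x-x^*,x^*_{\ge k}\rangle$, set

$$W_0=\max_ka_k\varphi(1+P_k),\qquad W_1=\max_k\big(a_k(\tfrac34+P_k)+\Lambda_k\big)_+,\qquad D=W_0+W_1+\frac{\mu_0}2\|x-x^*\|^2.$$

**The lane penalties.** In lane $l$ of block $k$, write $\Delta_j=x_{k,l,j-1}-x_{k,l,j}$ for $j\in[b]$. For residues $c,i$ modulo 3, define

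$$p_c=\max\Big\{b\zeta+\sum_{j\equiv c}(\Delta_j-2\zeta)_+,\ \ \sum_{j\equiv c}\Delta_j+\frac{s_{k,l}}{50}\Big\}, \tag{4.2}$$

$$V_{k,l,i}=\Big(u_k^2+100\sum_{c\ne i}p_c^2\Big)^{1/2}-2u_k-\frac\gamma{10},\qquad H_{l,i}=\Big(\sum_ka_k^2(V_{k,l,i})_+^2\Big)^{1/2}.$$

Each $p_c$ is convex and positive, so $V_{k,l,i}$ and $H_{l,i}$ are convex.

**The samples.** For $r\in\{1,2\}$ put $y_r=46Nz_r^2$, and define

$$E_{l,i,r}=(D+2y_{3-r}-y_r)_++MH_{l,i},\qquad\hat f_{l,i,r}=\frac{E_{l,i,r}^2}{E_{l,i,r}+y_r}, \tag{4.3}$$

with $0/0=0$. To these $6m$ samples add $m$ copies of $7(y_1+y_2)$. Let $\hat f$ be the mean of all $7m$ samples.

---

**Proposition 4.6** (Regularity). *Every sample vanishes at $(x^*,0)$, is $184N$-weakly convex, and has an $\mathcal O(G+\sqrt N)$-Lipschitz square root. The mean $\hat f$ is $(\mu_0/4)$-strongly convex, and $\|x^*\|\le40\sqrt N$.*

---

We next describe what an algorithm knows. A *state* consists of a current block $k$ and integers $j_1,\dots,j_m\in\{0,\dots,b\}$, at most $m/2$ of which equal $b$. The *known* coordinates are those of the blocks before $k$, together with $x_{k,l,j}$ for $0\le j\le j_l$. The other block coordinates are *hidden*.

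Let $Z(t)$ be the set of points whose hidden coordinates lie in $[-t,t]$, and let $\pi$ set the hidden coordinates to zero. The sample $(l,i,r)$ is *safe* if $j_l=b$ or $j_l+1\equiv i\pmod3$. Its *surrogate* is obtained from (4.3) by the replacements

$$D(x)\to D(\pi x)+\tfrac{\mu_0}2\big(\|x\|^2-\|\pi x\|^2\big),\qquad H_{l,i}(x)\to H_{l,i}(\pi x).$$

The surrogate is a function of $z$, $\|x\|$ and the known coordinates only.

---

**Proposition 4.7** (Hiding). *In any state, $\hat f\ge a_K/10$ on $Z(\zeta)$. A safe sample and its surrogate give the same oracle answer at every point of $Z(\zeta/2)$, for every $\lambda>0$.*

---

Both propositions are proved in Appendix B.

*Proof of Theorem 4.4.* Store $z$ in two fixed coordinates of $\mathbb R^d$. Store the block coordinates, scaled by the square roots of their weights, in uniformly random distinct positions among the others. This embedding is an isometry.

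Simulate the oracle, starting from block 1 with all $j_l=0$. On a query to sample $(l,i,r)$:

1. Increase $j_l$ by at most two, until the sample is safe.
2. If more than $m/2$ lanes are now complete, move to the next block with all counters zero, and repeat step 1 once.
3. Answer with the surrogate.

Queries to the other $m$ samples are answered exactly. Each query makes at most four increments, and leaving a block takes more than $mb/2$ increments. The simulation therefore stays within the $K$ blocks for $Kmb/8$ queries.

The simulated answers depend only on the positions of known coordinates. Given these positions and the algorithm's random bits, the hidden positions are uniform among the remaining ones. A bounded vector has a bounded number of entries above any fixed threshold. Hence, with probability tending to one as $d\to\infty$, every query and the output lie in the current set $Z(\zeta/2)$. On this event, Proposition 4.7 shows by induction that the simulated and true runs coincide, and the output has $\hat f\ge a_K/10$.

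It remains to rescale. Replace each sample $\hat f_\bullet$ by $w\mapsto50\mu R^2\hat f_\bullet(40\sqrt N\,w/R)$, and take $h_\bullet=\sqrt{2f_\bullet}$ with the squared loss. This multiplies curvatures, and squared Lipschitz constants of square roots, by $8\cdot10^4N\mu$. For $7m\le n$, repeat each sample $\lfloor n/(7m)\rfloor$ times and fill up with zero functions. This multiplies the mean by a factor in $[\frac12,1]$.

By Proposition 4.6, $f$ is $\mu$-strongly convex and $\|w^*\|\le R$. Since $\rho\le L^2$, the other assumptions hold provided that, for an absolute constant $C_1$,

$$C_1N^2\mu\le\rho,\qquad b^2m\le Q:=\frac{L^2}{C_1N\mu}.$$

Take $C=576C_1$ and $N=\lfloor\sqrt{\rho/(C_1\mu)}\rfloor$, so that $Q\ge N\ge24$. Choose

$$m=\min\{\lfloor n/7\rfloor,\lfloor Q/9\rfloor\},\qquad b=3\big\lfloor\sqrt{Q/m}/3\big\rfloor,\qquad K=\Big\lceil\frac N{10}\log\frac{\mu R^2}{2\epsilon}\Big\rceil.$$

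The output then satisfies $f(\hat w)\ge\mu R^2a_K\ge\mu R^2e^{-10(K-1)/N}\ge2\epsilon$. Finally,

$$Nmb\ge\tfrac12N\sqrt{mQ}=\Omega\big(\min\{NQ,\ N\sqrt{nQ}\}\big)=\Omega(\mathcal T(\mu)),$$

so $Kmb/8=\Omega(\mathcal T(\mu)\log(\mu R^2/\epsilon))$. $\square$

## 5 CONCLUSION AND DISCUSSION

Interpolation gives smooth and nonsmooth problems the same rate for the plain stochastic method. Their optimal rates differ, even when exact Moreau envelopes of the samples are available. For $L^2$-weakly convex samples and fixed $n\ge7$, the optimal dependence on $\kappa$ is $\kappa^{3/4}$, against $\sqrt\kappa$ in the smooth case. Acceleration over SSGD begins only when $\kappa$ exceeds the order of $n^2$.

The lower bounds also apply to the larger class of Fang et al. (2021), which has no weak convexity assumption. We do not determine the complexity of that class for $\kappa\gg n^2$. Our instances need a large dimension and have large constants, so they describe the worst case and not the behaviour of a particular model.

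## APPENDIX

## A THE PROOF OF PROPOSITION 4.1(a)

We use Allen-Zhu (2017, Theorem 2.1). It concerns an average of $n$ convex $(1/s)$-smooth functions plus a known $\rho$-strongly convex regularizer. The expected optimality gap can be reduced by any fixed factor with $\mathcal O(n+\sqrt{n/(\rho s)})$ component gradients.

Write $F=F(w)$, $\psi=\frac\rho2\|\cdot-w\|^2$ and $\phi_i=f_i+\psi$. The goal is to minimize $\Phi=\frac1n\sum_i\phi_i+\psi$, whose minimum is $F$. Each $\phi_i$ is convex, and $\sqrt{2\phi_i}$ is $\sqrt2L$-Lipschitz. Its subgradients therefore satisfy $\|g\|^2\le4L^2\phi_i$.

Let $\phi_i^s$ be the Moreau envelope of $\phi_i$ with step $s$. Its gradient costs one query. With $\delta(s)=\min\{1,2L^2s\}$, we have

$$(1-\delta(s))\phi_i\le\phi_i^s\le\phi_i,\qquad\tfrac s2\|\nabla\phi_i^s\|^2\le\delta(s)\phi_i^s,\qquad\phi_i^{s/4}\le(1+3\delta(s))\phi_i^s. \tag{A.1}$$

The first bound follows from $\phi_i^s\ge\phi_i-\frac s2\|g\|^2$. For the second, let $v$ be the proximal point. Then $\phi_i^s=\phi_i(v)+\frac s2\|\nabla\phi_i^s\|^2$ and $\nabla\phi_i^s\in\partial\phi_i(v)$. For the third, use $v$ as a candidate in the definition of $\phi_i^{s/4}$.

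Put $s_j=4^{-j}/(\rho n)$, $\delta_j=\delta(s_j)$ and $\Phi_j=\frac1n\sum_i\phi_i^{s_j}+\psi$. Then $(1-\delta_j)F\le\min\Phi_j\le F$. We construct points $q_j$ with

$$\mathbb E\Phi_j(q_j)\le(1+\delta_j)F. \tag{A.2}$$

**Stage 0.** Since $\delta_0n\ge1$, the squared gradient norm of $\phi_i^{s_0}+\psi$ is at most $4\delta_0\rho n$ times its value. Run stochastic gradient descent on $\Phi_0$ from $w$, with steps $\eta_t=2/(\rho t)$ for $t=t_0,\dots,100n$. Here $t_0=\lceil8\delta_0n\rceil\le9\delta_0n$. The expected squared distance $r_t$ to the minimizer and the expected gap $e_t$ satisfy

$$r_{t+1}\le(1-\rho\eta_t)r_t-\eta_te_t+4\delta_0\rho n\eta_t^2F.$$

As in Lacoste-Julien et al. (2012), multiply by $\rho t(t-1)/2$ and sum. Because $\frac\rho2r_{t_0}\le\min\Phi_0\le F$, we obtain

$$\sum_t(t-1)e_t\le t_0^2F+100nt_0F\le1800\,\delta_0n^2F.$$

The weights $t-1$ sum to at least $2500n^2$. The weighted average of the iterates thus satisfies (A.2).

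**Stage $j\ge1$.** By (A.1),

$$\mathbb E\Phi_j(q_{j-1})\le(1+3\delta_{j-1})(1+\delta_{j-1})F\le(1+28\delta_j)F.$$

The expected gap is at most $29\delta_jF$. Reducing it by a factor of 29 gives (A.2), at a cost of $\mathcal O(2^jn)$.

Stop at the first $j$ with $\delta_j\le\delta/3$. Then $\mathbb E\Phi(q_j)\le\frac{1+\delta_j}{1-\delta_j}F\le(1+\delta)F$. Either $j=0$ or $4^j\le24L^2/(\rho n\delta)$, which gives the stated total cost. $\square$

## B THE PROOFS OF PROPOSITIONS 4.6 AND 4.7

### B.1 PRELIMINARY ESTIMATES

The function $\beta$ is Lipschitz, positively homogeneous and nonincreasing in $s$, and $\beta\le u$. For $u>0$, it equals $u$ when $s\le u/8$, and equals $\frac54u-\frac43s$ when $s\ge u/4$. The profile $\beta(1,\cdot)$ is $C^1$, with second derivative $-32/3$ on $(\frac18,\frac14)$.

By Cauchy–Schwarz, every lane satisfies

$$\sum_{j=0}^b|x_{k,l,j}|\le G|x|_k. \tag{B.1}$$

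The differences $\Delta_j$ in one residue class involve disjoint pairs of coordinates. Hence $p_c$ is $1.02G$-Lipschitz and $V_{k,l,i}$ is $16G$-Lipschitz with respect to $|\cdot|_k$.

If $x'$ is the projection of $x$ onto $\mathcal C_k$, then $G|x-x'|_k\le\nu_k(x)$. So, on each lane of block $k$, the $\ell_1$ distance from $x$ to $x'$ is at most $\nu_k(x)$. We also note that

$$|x^*|_k^2\le3\cdot64^2,\qquad\sum_{k\le j<k'}a_j=\frac{a_k-a_{k'}}{8\gamma},\qquad\|x^*_{\ge k}\|^2\le1536Na_k. \tag{B.2}$$

We say that $g$ *supports* a function at $x$ if $g$ is a minorant on a ball around $x$ and is exact at $x$. A continuous function that is supported at every point by a convex function is convex. Otherwise, on some segment, its excess over the chord would have a positive maximum, and convex support would fail at the last maximizer. Adding a quadratic gives the same criterion for weak and strong convexity.

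Call block $k$ *tense* at $x$ if $P_k+2\gamma\ge\nu_k/100$.

---

**Lemma B.1** (Size of a penalty). *Suppose that $V_{k',l,i}(x)\le0$ for all $k'<k$. Then*

$$H_{l,i}(x)\le19a_k(u_k+2\nu_k+\zeta).$$

*If also $V_{k,l,i}(x)>0$, then block $k$ is tense and $H_{l,i}(x)\le1900a_k(P_k+2\gamma)$.*

---

*Proof.* Let $x'$ be the projection of $x$ onto $\mathcal C_k$, with witness $v$. Consider lane $l$ of a block $k'\ge k$, where $v$ has head $u$ and tail $s$. Both entries of (4.2) at $x'$ are at most $b\zeta+\sum_{j\equiv c}\Delta_j(v)+s/50$. Since $(20b+3)\zeta\le\gamma/10$, it follows that

$$V_{k',l,i}(x')\le\sqrt{u^2+100(u-0.97s)^2}-2u. \tag{B.3}$$

The right side is at most $9u$, and it is at most $-u/6$ when $s\ge7u/8$. The heads of $v$ in successive blocks with $V_{k',l,i}(x')>0$ therefore shrink by a factor of $7/8$ or less.

Let $\bar u,\bar s$ be the head and tail of $v$ in lane $l$ of block $k$. Summing the geometric series and using the Lipschitz bound gives

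$$H_{l,i}(x)\le19a_k\bar u+16G\sqrt{a_k}\,\|x-x'\|\le19a_k(\bar u+\nu_k).$$

The first claim follows from $|\bar u-u_k|\le\nu_k+\zeta$.

For the second claim it suffices to show $P_k+2\gamma\ge(\bar u+\nu_k)/100$. If $\nu_k\ge\bar u/500$, then $P_k^{(1)}\ge\bar u+\nu_k-\zeta$. Otherwise $\bar s<7\bar u/8$, since if not, (B.3) would give $V_{k,l,i}(x)\le-\bar u/6+16\nu_k<0$. In that case

$$P_k^{(2,l)}\ge\tfrac14\big(\bar u/16-\nu_k-2\zeta\big)-\gamma\ge(\bar u+\nu_k)/100-2\gamma.\qquad\square$$

---

**Lemma B.2** (Comparison of blocks). *Let block $k$ be tense at $x$. Its terms in $W_0$ and in $W_1$ are at least $a_k/2$. If a block $k'>k$ attains the maximum in $W_0$ or in $W_1$, then*

$$a_{k'}(P_{k'}+2\gamma)\ge4\gamma a_k+\tfrac56a_k(P_k+2\gamma). \tag{B.4}$$

---

*Proof.* Put $\theta=P_k+2\gamma\ge\nu_k/100$ and $\Lambda_{K+1}=0$. For $k<k'\le K+1$, let $\Sigma=\sum_{k\le j<k'}a_j\ge a_k$. The projection $x'$ onto $\mathcal C_k$ has coordinates at least $-\zeta$ in blocks $k,\dots,K$. Splitting $x^*-x=(x^*-x')+(x'-x)$ and using (B.2) gives

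$$\Lambda_{k'}-\Lambda_k\le\mu_0\Sigma\,(12289+111\nu_k)\le\tfrac16(a_k-a_{k'})(1+\theta). \tag{B.5}$$

For $\omega\in\{0,1\}$ let $S_k=a_k(\frac34+P_k)+\omega\Lambda_k$. Taking $k'=K+1$ and using $\gamma\le1/24$ shows that $S_k\ge a_k/2$. Thus $S_k$ is the $k$th term of $W_\omega$.

If $k'>k$ attains $W_\omega$, its term is at least $a_{k'}/2$, so it equals $S_{k'}$. Combining $S_{k'}\ge S_k$ with (B.5) gives

$$a_{k'}(P_{k'}+2\gamma)\ge(a_k-a_{k'})\big(\tfrac34-2\gamma-\tfrac16\big)+\tfrac56a_k\theta.$$

Since $a_k-a_{k'}\ge8\gamma a_k$, this implies (B.4). $\square$

---

**Lemma B.3** (The penalties offset the bend). *Fix $x$ and $W\in\{W_0,W_1\}$.*

*(a) $W$ is supported at $x$ by a $23N$-weakly convex function.*

*(b) Let $\tau_{l,i}\ge0$ satisfy $\tau_{l',i'}\le\vartheta\tau_{l,i}$ whenever $\vartheta\ge1$ and $H_{l',i'}(x)\le\vartheta H_{l,i}(x)$. Let $0\le\bar\tau\le\sum\tau_{l,i}$. Then $\bar\tau W+\frac M2\sum\tau_{l,i}H_{l,i}$ is supported at $x$ by a convex function.*

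---

*Proof.* Let block $k$ attain $W(x)$. If $W(x)=0$, or if $P_k$ is attained by one of the convex entries $P_k^{(1)},P_k^{(2,l)}$, then $W$ has a convex support and both claims follow.

Otherwise, $W$ is supported by $ta_kP_k^{(3)}$ plus an affine function, for some $t\in[0,1]$. Write $u=u_k$. From $u-\gamma\ge P_k^{(3)}\ge P_k^{(1)}$ we get

$$u\ge\gamma/2,\qquad\nu_k\le u/1000. \tag{B.6}$$

The Hessian of $\beta$ has norm at most $\frac{32}{3u}\cdot\frac{17}{16}$, which is less than $23N$ near $x$. This proves (a).

For (b), we first bound all the penalties. If $V_{k',l,i}(x)>0$ for some $k'<k$, apply Lemmas B.1 and B.2 to the first such block. They give $H_{l,i}\le1900\cdot\frac65a_k(u+\gamma)$. Otherwise apply the first part of Lemma B.1 at $k$. In both cases, (B.6) yields

$$H_{l,i}(x)\le7000a_ku\qquad\text{for all }l,i. \tag{B.7}$$

In a lane with $s=s_{k,l}\notin[u/8,u/4]$, the term $\beta(u,s)$ is linear near $x$. So fix a lane with $s\in[u/8,u/4]$. The first entry of (4.2) exceeds $\sum_{j\equiv c}\Delta_j$ by at most

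$$b\zeta+\sum_{j\equiv c}(-\Delta_j)_+\le\tfrac53b\zeta+\nu_k<\frac u{400}\le\frac s{50}.$$

Near $x$, each $p_c$ therefore equals its second, linear entry, and

$$p_0+p_1+p_2=u-0.94s\in(3u/4,\,u).$$

Choose $c_0$ with $p_{c_0}(x)\ge u/4$. For both $i\ne c_0$ we have $V_{k,l,i}(x)\ge(\sqrt{7.25}-2.2)u\ge0.4u$. We claim that

$$\beta(u,s)+400\sum_{i\ne c_0}V_{k,l,i}\quad\text{is convex near }x. \tag{B.8}$$

Up to an affine term, this function is the perspective, in the variables $q_c=p_c/u$, of

$$\beta\Big(1,\frac{1-q_0-q_1-q_2}{0.94}\Big)+400\sum_{i\ne c_0}\Big(1+100\sum_{c\ne i}q_c^2\Big)^{1/2},\qquad q_c>0,\quad\sum_cq_c<1.$$

The first term is weakly convex with constant $32/0.94^2<37$. Each square root is $(100/101^{3/2})$-strongly convex in its two variables, and every $q_c$ occurs in at least one of them. The second term is thus 39-strongly convex, which proves (B.8).

It remains to check that the penalties supply the coefficient 400. Let $\vartheta=17500$ and $i\ne c_0$. By (B.7), every penalty at $x$ is at most $\vartheta a_kV_{k,l,i}(x)\le\vartheta H_{l,i}(x)$. Hence $\tau_{l,i}\ge\bar\tau/(3m\vartheta)$. By Cauchy–Schwarz, $H_{l,i}$ is supported at $x$ by

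$$\sum_{k'}\xi_{k'}a_{k'}(V_{k',l,i})_+,\qquad\xi_{k'}=\frac{a_{k'}(V_{k',l,i}(x))_+}{H_{l,i}(x)},$$

and $\xi_k\ge1/\vartheta$. The coefficient of $V_{k,l,i}$ in the resulting support is therefore at least

$$\frac M{6\vartheta^2}\cdot\frac{\bar\tau a_k}m\ge400\,\frac{\bar\tau a_k}m.$$

The coefficient of $\beta(u,s_{k,l})$ is at most $\bar\tau a_k/m$. Apply (B.8) to each such lane. All remaining terms are convex. $\square$

### B.2 THE PROOF OF PROPOSITION 4.6

**Interpolation.** At $x^*$ we have $P_k\le-1$ and $\Lambda_k=0$, so $D=0$. All penalties vanish by (B.3). The bound on $\|x^*\|$ follows from (B.2).

**Weak convexity.** Write $\tau(t)=2t-t^2$. Then

$$\hat f_{l,i,r}=\max_{t\in[0,1],\ \chi\in\{0,1\}}\ \tau(t)\big[\chi\,(D+2y_{3-r}-y_r)+MH_{l,i}\big]-t^2y_r. \tag{B.9}$$

By Lemma B.3(a), $W_0+W_1$ is $46N$-weakly convex. The coefficient of $y_r$ in (B.9) is at least $-2$. Each function in the maximum is therefore $184N$-weakly convex, and so is the maximum.

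**Strong convexity.** Fix $(x,z)$, and write $E=E_{l,i,r}$. The maximum in (B.9) is attained at $t=E/(E+y_r)$, where we take $t=1$ if $y_r=0$. We take $\chi_r=1$ exactly when $D+2y_{3-r}\ge y_r$.

The resulting weight $\tau_{l,i,r}$ equals $1-(y_r/(E+y_r))^2$, or 1 if $y_r=0$. It is a nonnegative, nondecreasing, concave function of $H_{l,i}(x)$, and this function is the same for all $l,i$. Thus

$$\tau_{l,i}=\tau_{l,i,1}+\tau_{l,i,2},\qquad\bar\tau=\sum_{l,i,r}\chi_r\tau_{l,i,r}$$

satisfy the hypotheses of Lemma B.3(b). For the index $r$ with the smaller $y_r$, we have $\chi_r=1$ and $E\ge y_r$. Hence $\bar\tau\ge9m/4$.

The sum of all samples is supported at $(x,z)$ by

$$\bar\tau(W_0+W_1)+M\sum\tau_{l,i}H_{l,i}+\frac{\bar\tau\mu_0}2\|\cdot-x^*\|^2+c_1y_1+c_2y_2,$$

where $c_1,c_2\ge7m-6m$. By Lemma B.3(b), the first two terms together have a convex support. Dividing by $7m$ shows that $\hat f$ is $(\mu_0/4)$-strongly convex.

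**Lipschitz continuity.** The functions $D$ and $H_{l,i}$ are locally Lipschitz. We show that, almost everywhere,

$$\|\nabla D\|+\|\nabla H_{l,i}\|=\mathcal O(G\sqrt D). \tag{B.10}$$

Both $a_kP_k$ and $\Lambda_k$ are $\mathcal O(G\sqrt{a_k})$-Lipschitz. We treat the terms in turn.

- For $W_0$, use $\varphi'\le2\sqrt\varphi$. The bound for the quadratic term is immediate.
- Suppose $W_1>0$ is attained at $k$. If $1+P_k\ge1/8$, then $W_0\ge a_k/64$. Otherwise $\Lambda_k\ge a_k/8$, while (B.2) gives $\Lambda_k^2\le a_kD$. In both cases $D\ge a_k/64$.
- Suppose $H_{l,i}>0$, and let $k$ be the first block with $V_{k,l,i}>0$. Then $\|\nabla H_{l,i}\|\le16G\sqrt{a_k}$. Block $k$ is tense by Lemma B.1, so $D\ge a_k/2$ by Lemma B.2.

Where $W_1$ or $H_{l,i}$ is zero and differentiable, its gradient is zero. This proves (B.10).

Now $E+y_r\ge\max\{D+2y_{3-r},\,y_r\}$, which is positive except at $(x^*,0)$. Also $\|\nabla y_r\|=2\sqrt{46Ny_r}$. Almost everywhere, therefore,

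$$\Big\|\nabla\frac E{\sqrt{E+y_r}}\Big\|\le\frac{\|\nabla E\|+\|\nabla y_r\|}{\sqrt{E+y_r}}=\mathcal O(G+\sqrt N).$$

The square root of the sample is continuous at $(x^*,0)$, so it is globally Lipschitz with this constant. The claims for $7(y_1+y_2)$ are immediate. $\square$

### B.3 THE PROOF OF PROPOSITION 4.7

Let $k$ be the current block, and put $D_0=D-\frac{\mu_0}2\|x\|^2$.

**Step 1: on $Z(\zeta)$, $D_0$ does not depend on the hidden coordinates.** A witness remains a witness when its hidden coordinates are set to zero. So each $\mathcal C_{k'}$ is closed under replacing the hidden coordinates by arbitrary numbers in $[-\zeta,\zeta]$. Consequently every $\nu_{k'}$, and every $P_{k'}$ with $k'<k$, is independent of the hidden coordinates on $Z(\zeta)$.

For $P_k$, write $u=u_k$ and distinguish two cases.

- Suppose $2u<\gamma+2000\nu_k$. Then $P_k^{(1)}$ exceeds $P_k^{(3)}$ and every $P_k^{(2,l)}$ with a hidden tail. Also $P_k^{(1)}\ge1000\nu_k-\gamma/2$.
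- Otherwise (B.6) holds. At least half the tails are hidden, and for these $\beta=u$. Every tail is at most $u+\nu_k+2\zeta\le1.01u$, so $\beta\ge-0.1u$ in every lane. Hence $P_k^{(3)}\ge0.45u-\gamma$, which exceeds every $P_k^{(2,l)}$ with a hidden tail.

In both cases $P_k$ is independent of the hidden coordinates, and block $k$ is tense.

For $k'>k$ we have $\nu_{k'}=0$ and $P_{k'}\le\zeta$, so (B.4) fails. The maxima in $W_0$ and $W_1$ are therefore attained in blocks $k'\le k$, and both are at least $a_k/2$. For these blocks, the hidden part of $\Lambda_{k'}$ cancels the hidden part of the term $-\mu_0\langle x,x^*\rangle$ in $D_0$. This proves the claim.

For the index $r$ with the smaller $y_r$, we also get $\hat f_{l,i,r}\ge E_{l,i,r}/2\ge D/2\ge a_k/2$. There are $3m$ such samples, so $\hat f\ge a_K/10$ on $Z(\zeta)$.

**Step 2: for a safe sample, $H_{l,i}(x)\ge H_{l,i}(\pi x)$, with equality on $Z(\zeta)$.** Earlier blocks, and a complete lane in block $k$, contain only known coordinates. Later blocks contribute zero on $Z(\zeta)$, by (B.3) with the zero witness.

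Suppose lane $l$ of block $k$ is incomplete. Its one difference that joins a known and a hidden coordinate has residue $i$, and so does not occur in $V_{k,l,i}$. On $Z(\zeta)$ the first entry of (4.2) dominates, and differences of two hidden coordinates contribute nothing to it. Off $Z(\zeta)$, each $p_c$ with $c\ne i$ can only be larger.

By Steps 1 and 2, a safe sample equals its surrogate on $Z(\zeta)$. Their values and subdifferentials therefore agree on $Z(\zeta/2)$.

**Step 3: proximal points stay in $Z(\zeta/2)$.** Let the query be $(x,z)\in Z(\zeta/2)$, and take any $(x',z')\notin Z(\zeta/2)$. Clip the hidden coordinates of $x'$ to $[-\zeta/2,\zeta/2]$ to obtain $x''$, and put $\eta=\|x'-x''\|^2>0$. Then

$$\|x''-x\|^2\le\|x'-x\|^2-\eta,\qquad\|x''\|\le\|x'\|,\qquad H_{l,i}(x'')\le H_{l,i}(x').$$

The function $D_0$ is $46N$-weakly convex. By Step 1, it is constant on an initial part of the segment from $x''$ to $x'$. Hence

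$$D(x'')\le D(x')+23N\eta.$$

Now replace $z'_r$ by a number $z''_r$ with $(z''_r)^2=(z'_r)^2+\eta/2$ and $z''_rz_r\ge0$. This raises $y_r$ by $23N\eta$. So $E_{l,i,r}$, and with it the sample value, is no larger at the new point than at $(x',z')$. Moreover,

$$(z''_r-z_r)^2\le(z'_r-z_r)^2+\eta/2.$$

The new point is thus strictly closer to the query and has no larger value. So $(x',z')$ does not minimize (3.2), whatever $\lambda$ is.

The same conclusion holds for the surrogate, since clipping alone does not increase it. The two functions agree on $Z(\zeta/2)$, so their minimizers and optimal values in (3.2) coincide. $\square$
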